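\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{On the Cost of Repair-by-Transfer from Arbitrary Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study storage codes in which any $k\ge2$ of $n$ nodes determine the data, and any node can be recovered exactly by reading $\beta$ of the $\alpha$ symbols stored in each of any $d\ge k$ other nodes. The positions read may depend on the set of helpers, but not on the data. Shah proved that such a code cannot meet the cut-set bound when $\alpha=d\beta$ and $d<n-1$. His proof does not show that any fixed fraction of the capacity is lost.

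We prove a lower bound on the loss that holds for non-linear codes, scales with the size of the code, and is positive whenever $\alpha<(n-1)\beta$. We also construct a family of explicit codes. When $\sigma=\alpha/(d\beta)$ exceeds $2$, their loss is within a factor $(\sigma+2)/(\sigma-2)$ of the bound, so the bound is asymptotically sharp as $\sigma$ grows. These codes require each helper to know which other nodes are helping, and we show that without this knowledge the loss is asymptotically at least twice as large. Concatenations of the codes are exactly optimal in two settings: for all parameters, among codes that read only copies of the lost symbols; and for $k=d=2$ and an explicit range of $\alpha/\beta$, among all codes.
\end{abstract}

\section{Introduction}
Suppose that $B$ symbols of data are encoded into $n$ nodes holding $\alpha$ symbols each, so that any $k$ nodes determine the data. When a node fails or is unavailable, its contents must be reproduced exactly with the help of \textit{any} $d$ other nodes, each of which reads at most $\beta\le\alpha$ of its symbols. Encoding and decoding may be non-linear. The positions read may depend on the failed node, the helper, and the whole set of helpers, but not on the data. We assume $2\le k\le d\le n-1$ and write $N=n-1$. The word `code' always refers to this model.

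A helper may as well pass everything that it reads. This is the \textit{repair-by-transfer} of~\cite{Shah,SRKR}, also called help-by-transfer. Our converse bounds therefore hold whatever the helpers compute from the symbols read.

The cut-set bound~\cite{Dimakis} says that the quantity
\begin{equation}
\Delta=\Big(kd-\binom k2\Big)\beta-B
\end{equation}
is non-negative. We call it the \textit{loss} of the code. If $\beta$ limits only the download, zero loss is attainable with $\alpha=d\beta$~\cite{PM}; this is the minimum bandwidth (MBR) point. If $\beta$ limits the read, zero loss at $\alpha=d\beta$ is attainable for $d=n-1$~\cite{SRKR}, and Shah~\cite{Shah} proved that it is unattainable for every smaller $d$. His contradiction is by a single bit, which leaves open whether $\Delta/\beta$ can tend to zero for large codes. He asked for tighter lower and upper bounds on the read.

We give such bounds for every amount of storage. Let
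\begin{equation}
\gamma=\sum_{c=1}^{k-1}c(d-c)=\frac{k(k-1)(3d-2k+1)}{6}.
\end{equation}
Our main result (Theorem~\ref{thm:conv}) is that every code satisfies
\begin{equation}\label{eq:lower}
\Delta\ \ge\ \frac{\gamma\beta}{2}\cdot\frac{\beta-\alpha/N}{\alpha+2d\beta}.
\end{equation}
At $\alpha=d\beta$ this gives $\Delta\ge\frac1{18}\binom k2(1-d/N)\beta$, so Shah's impossibility persists at every scale. Optimal-access minimum storage codes~\cite{YeBarg} have $\alpha\le d\beta$ and $\Delta=\binom k2\beta$. For $n>2d$, the least loss in Shah's setting is thus determined within a factor of $36$.

With more storage, \eqref{eq:lower} becomes asymptotically sharp. We construct codes $\C_1,\dots,\C_{n-d}$ (Theorem~\ref{thm:code}), and those among them with $\alpha>2d\beta$ satisfy
\begin{equation}\label{eq:upper}
\Delta\ \le\ \frac{\gamma\beta}{2}\cdot\frac{\beta-\alpha/N}{\alpha-2d\beta}.
\end{equation}
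Their ratios $\alpha/(d\beta)$ become dense in $[1,\infty)$ as $n$ grows. In the limit of many nodes, the least loss is therefore asymptotic to $\gamma\beta^2/(2\alpha)$ as $\alpha/(d\beta)\to\infty$, uniformly in $k$ and $d$.

In these codes, what a helper reads depends on who else is helping. This is unavoidable. Call a code \textit{oblivious} if the positions read depend only on the helper and the failed node. Every oblivious code satisfies (Theorem~\ref{thm:obl})
\begin{equation}\label{eq:obl}
\Delta\ \ge\ \gamma\beta\cdot\frac{\beta-\alpha/N}{\alpha+d\beta/2},
\end{equation}
which is asymptotically twice~\eqref{eq:upper}.

We also obtain two exact results. Concatenations of the codes $\C_m$ are optimal, for all parameters, among codes that read only copies of the lost symbols (Theorem~\ref{thm:copy}). For $k=d=2$ and $n\ge4$, they are optimal among all codes when $N(N-1)/(2N-3)\le\alpha/\beta\le N$ (Theorem~\ref{thm:two}). This range includes the smallest case of Shah's theorem, $n=4$ and $\alpha=2\beta$, where the capacity is $8\beta/3$.

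Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:conv} proves the lower bounds. Section~\ref{sec:codes} gives the codes and the exact results, and Section~\ref{sec:concl} states what remains open.

\section{Related Literature}\label{sec:lit}
The closest work is~\cite{Shah}. It finds, by the pigeonhole principle, a bit that one helper passes to two nodes, and shows that this bit is wasted when the helper is itself recovered from those nodes. Our converse develops this idea. Krishnan and Kumar~\cite{KK} showed that no symbol of an MBR code is stored three times, and noted that $k\ge2$ is needed. Both arguments assume that the cut-set bound holds with equality.

When only the download is counted, Tian recently determined the exact-repair tradeoff for all codes with $k=d$~\cite{Tian1} and for linear codes in general~\cite{Tian2}. It is attained by cascade codes~\cite{Cascade}, in which a helper need not know the other helpers. Inequalities~\eqref{eq:upper} and~\eqref{eq:obl} show that the read behaves differently. The converses in~\cite{Tian1,Tian2}, like that of Duursma~\cite{Duursma}, work inside one set of $d+1$ nodes. They cannot detect the loss studied here, since it vanishes for $n=d+1$ and $\alpha\ge d\beta$.

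Other work attains optimal reads by changing the model. Fractional repetition codes~\cite{FR} read only copies of the lost symbols, but from prescribed helpers; Theorem~\ref{thm:copy} treats such reads from arbitrary helpers. Gao and Shum attain the cut-set bound by transfer under functional repair, for $d=n-1$~\cite{GS1} and for helpers chosen by a rule~\cite{GS2}.

Our construction uses several known ingredients. Symbols indexed by subsets of nodes appear in layered codes~\cite{Layered}, skew-symmetric matrices in the repair-by-transfer codes of~\cite{LinChung}, and exterior powers in~\cite{Moulin}.

\section{Lower Bounds on the Loss of Repair-by-Transfer}\label{sec:conv}
\begin{thm}\label{thm:conv}
Every code, linear or not, satisfies~\eqref{eq:lower}.
\end{thm}

The difficulty is that a code can keep the reads at a helper disjoint within every set of $d+1$ nodes, so we must compare recoveries that use different sets. The proof has three parts. A pigeonhole lemma shows that the reads made for disjoint sets of failed nodes overlap. An entropy inequality charges this overlap to the loss. Finally, these inequalities are added with suitable weights.

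\subsection{Notation}
The data is uniformly distributed, entropy is measured in symbols, and $W_j$ denotes the contents of node $j$. By adding reads, we may assume that each helper reads exactly $\beta$ positions. Inside an entropy, a set of positions stands for the symbols stored there.

For a set $\Omega$ of $d+1$ nodes and $i\in\Omega$, let $U^i(\Omega)$ consist of all symbols read when $i$ is recovered from $\Omega\setminus\{i\}$. For $A\subseteq\Omega$, let $U^A(\Omega)=(U^i(\Omega))_{i\in A}$ and $W_A=(W_i)_{i\in A}$. For $j\in\Omega\setminus A$, let $R_j^A(\Omega)$ be the set of positions of node $j$ that occur in $U^A(\Omega)$. With $(\Omega,j,A)$ uniformly random subject to $|A|=c$, define
\[
\delta_c=(d-c)\beta-\E\,H\big(U^j(\Omega)\mid U^A(\Omega)\big),\qquad
w_c=c\beta-\E\,H\big(R_j^A(\Omega)\big).
\]
Clearly $w_c\ge0$. Also $\delta_c\ge0$, because $U^A(\Omega)$ determines $W_A$, and hence the part of $U^j(\Omega)$ read from $A$. For $|A|=k$ we have $H(U^A(\Omega))=B$, so the chain rule gives
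\begin{equation}\label{eq:chain}
\Delta=\sum_{c=0}^{k-1}\delta_c .
\end{equation}

We also use the usual ordered-repair argument (see~\cite{Duursma}). Order $\Omega$ as $i_0,\dots,i_d$. For $1\le t\le d$, take the symbols that $i_t$ reads for the first $\min(t,k)$ nodes in this order. These symbols recover $i_0,\dots,i_{k-1}$ in turn, and so determine the data. Averaging over $\Omega$ and its order, and using $\sum_{t=1}^d\min(t,k)=kd-\binom k2$, we get
\begin{equation}\label{eq:ordered}
\sum_{t=1}^{d}w_{\min(t,k)}\le\Delta .
\end{equation}

Finally, for $r\ge0$ and positive integers $c_1,\dots,c_\ell$, put
\[
\psi(r)=\max\Big\{0,\ \frac{r(r-1/N)}{1+dr/2}\Big\},\qquad
e(c_1,\dots,c_\ell)=\sum_{g<h}c_gc_h .
\]
The fraction is an affine function plus a positive multiple of $1/(1+dr/2)$. Hence $\psi$ is convex.

\subsection{Reads must overlap}
\begin{lem}\label{lem:pigeon}
Let $A_1,\dots,A_\ell$ be uniformly random disjoint subsets of an $N$-set, of positive sizes $c_1,\dots,c_\ell$ with sum $s\le d$. Let $\phi_g\in[0,1]$ be a function of $A_g$ with $\E\phi_g\ge c_gr$, where $r\ge0$. Then
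\[
\E\Big[\sum_g\phi_g-1+\prod_g(1-\phi_g)\Big]\ \ge\ e(c_1,\dots,c_\ell)\,\psi(r).
\]
\end{lem}
\begin{IEEEproof}
We first recall a standard spectral bound for disjoint sets, with its proof. Let $S$ and $A$ be uniformly random disjoint subsets of positive sizes $a$ and $c$. If $f$ is a function of $S$ and $\phi$ is a function of $A$, then
\begin{equation}\label{eq:cov}
\Cov(f,\phi)^2\le\frac{ac}{(N-a)(N-c)}\,\Var f\,\Var\phi .
\end{equation}
Reveal the elements of $A$ one at a time, in random order. Condition on those revealed so far, so that $S$ is a uniform $a$-subset of the $M$ remaining points. The covariance matrix of the indicators $1[i\notin S]$ has largest eigenvalue $a(M-a)/(M(M-1))$. Thus $\sum_i\Cov(f,1[i\notin S])^2$ is at most this eigenvalue times $\Var f$. Revealing that the next element is $i$ changes the mean of $f$ by $\frac{M}{M-a}\Cov(f,1[i\notin S])$. On average over $i$, the fraction of the variance of $f$ that remains is therefore at least
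\[
1-\frac{a}{(M-a)(M-1)}=\frac{M(M-a-1)}{(M-1)(M-a)} .
\]
The product over $M=N,\dots,N-c+1$ is $1-\frac{ac}{(N-a)(N-c)}$. This bounds $\Var\E[f\mid A]$, and Cauchy--Schwarz gives~\eqref{eq:cov}.

Suppose in addition that $f,\phi\in[0,1]$, $\E f\ge a/N$ and $\E\phi\ge c/N$. Then $\Var f\le\frac{N-a}{N}\E f$ and $\Var\phi\le\frac{N-c}{N}\E\phi$, so
\begin{equation}\label{eq:prod}
\E[f\phi]\ \ge\ \E f\,\E\phi-\frac1N\sqrt{ac\,\E f\,\E\phi}.
\end{equation}

We turn to the lemma. The expression in brackets is non-negative and non-decreasing in each $\phi_g$. We may thus assume that $r>1/N$ and, by scaling, that $\E\phi_g=c_gr$. Put
\[
\theta=\frac{r(r-1/N)}{1+sr/2}\ge\psi(r),\qquad r'=r-\frac{\theta s}{2}.
\]
Then $\theta=r(r'-1/N)$, so $r'>1/N$. Also $\theta\le r^2/(1+sr/2)$, so $r'\ge r/(1+sr/2)$. Define
\[
s_g=c_1+\dots+c_g,\qquad \pi_g=s_gr-\theta\,e(c_1,\dots,c_g),\qquad f_g=1-\prod_{h\le g}(1-\phi_h).
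\]
Since $e(c_1,\dots,c_g)\le s_gs/2$, we have $s_gr'\le\pi_g\le s_gr$. It suffices to prove that $\E f_\ell\le\pi_\ell$.

If $sr\ge2$, then $\pi_\ell\ge sr'\ge1$ and we are done. Otherwise $\theta s\le r$, so $\pi_g$ is non-decreasing in $g$. We show $\E f_g\le\pi_g$ by induction, the case $g=1$ being an equality. If $\pi_g>1$, the step to $g+1$ is trivial. If not, increase $f_g$ to a function $f\in[0,1]$ of $(A_1,\dots,A_g)$ with mean $\pi_g$. Given $S=A_1\cup\dots\cup A_g$, the function $f$ is independent of $A_{g+1}$. Applying~\eqref{eq:prod} to $\E[f\mid S]$ gives
\[
\E[f\phi_{g+1}]\ge s_gc_{g+1}\,(rr'-r/N)=s_gc_{g+1}\theta .
\]
Since $f_{g+1}\le f+\phi_{g+1}-f\phi_{g+1}$, we get $\E f_{g+1}\le\pi_g+c_{g+1}r-s_gc_{g+1}\theta=\pi_{g+1}$.
\end{IEEEproof}

\subsection{Overlap causes loss}
\begin{lem}\label{lem:key}
Let $c_1,\dots,c_\ell$ be positive integers with sum $d$, and let $c^*$ be the largest of them. Then
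\[
\sum_g\delta_{c_g}\ \ge\ e(c_1,\dots,c_\ell)\;\alpha\,\psi\Big(\frac{\beta-w_{c^*}/c^*}{\alpha}\Big).
\]
\end{lem}
\begin{IEEEproof}
Choose uniformly a node $j$ and disjoint sets $A_1,\dots,A_\ell$ of other nodes with $|A_g|=c_g$. Let $\Omega^*$ consist of these $d+1$ nodes. Then choose, independently for each $g$, a uniformly random set $\Omega_g$ of $d+1$ nodes containing $A_g\cup\{j\}$. Both $(\Omega_g,j,A_g)$ and $(\Omega^*,j,A_g)$ are uniformly distributed triples. Write $U=U^j(\Omega^*)$, let $P_g$ be the part of $U$ read from $A_g$, and let $R_g=R_j^{A_g}(\Omega_g)$.

The variable $U^j(\Omega_g)$ determines $W_j$, and $U^{A_g}(\Omega_g)$ determines $R_g$, $W_{A_g}$ and $P_g$. Hence
\[
H\big(U^j(\Omega_g)\mid U^{A_g}(\Omega_g)\big)\le H(W_j\mid P_g,R_g)+H\big(U^j(\Omega_g)\mid W_j,W_{A_g}\big).
\]
The last term depends only on the triple $(\Omega_g,j,A_g)$. Its expectation is therefore unchanged if $\Omega_g$ is replaced by $\Omega^*$. After this replacement, the term is at most $H(U\mid W_j,P_g,R_g)$. Since $U$ determines $W_j$, $P_g$ and $R_g$, we obtain
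\begin{equation}\label{eq:swap}
(d-c_g)\beta-\delta_{c_g}\le\E\,H(U\mid P_g,R_g)=\E\big[H(U)-H(P_g,R_g)\big].
\end{equation}
Let $R=\bigcup_gR_g$. The parts $P_g$ together make up $U$, so
\[
\sum_gH(P_g,R_g)\ \ge\ \sum_gH(R_g)+H(U\mid R)=\sum_gH(R_g)+H(U)-H(R).
\]
Now sum~\eqref{eq:swap} over $g$. Using $H(U)\le d\beta$ and $\sum_g(d-c_g)=(\ell-1)d$, we find
\begin{equation}\label{eq:tc}
\sum_g\delta_{c_g}\ \ge\ \E\Big[\sum_gH(R_g)-H(R)\Big].
\end{equation}

The symbols in a node may be dependent, so the right side cannot be evaluated by counting positions. Let $X_1,\dots,X_\alpha$ be the symbols of node $j$. For a set $Q$ of positions, put
\[
x_u(Q)=H(X_u\mid X_v:\ v\in Q,\ v<u)\quad\text{if }u\in Q,
\]
and $x_u(Q)=0$ otherwise. These numbers lie in $[0,1]$ and add up to $H(Q)$. Moreover,
\begin{equation}\label{eq:mono}
u\in Q'\subseteq Q\quad\Longrightarrow\quad x_u(Q)\le x_u(Q').
\end{equation}

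Let $p_c(j,u)$ be the mean of $x_u(R_j^A(\Omega))$ given $j$, where $|A|=c$. A position in $R_j^A(\Omega)$ lies in $R_j^{A\setminus\{i\}}(\Omega)$ for at least $c-1$ choices of $i\in A$. By~\eqref{eq:mono}, $(c-1)p_c(j,u)\le c\,p_{c-1}(j,u)$. The average of $p_c(j,u)$ over $j$ and $u$ is $(c\beta-w_c)/\alpha$. Consequently,
\begin{equation}\label{eq:star}
p_c(j,u)/c\ \text{ is non-increasing in $c$,}\qquad w_c/c\ \text{ is non-decreasing in $c$.}
\end{equation}

Fix $j$ and $u$, and let $\phi_g=\E[x_u(R_g)\mid j,A_g]$. By~\eqref{eq:mono},
\[
x_u(R)\le\max_gx_u(R_g)\le1-\prod_g\big(1-x_u(R_g)\big).
\]
Given $j,A_1,\dots,A_\ell$, the factors are independent, with means $1-\phi_g$. By~\eqref{eq:star}, Lemma~\ref{lem:pigeon} applies with $r=p_{c^*}(j,u)/c^*$, and yields
\[
\E\Big[\sum_gx_u(R_g)-x_u(R)\ \Big|\ j\Big]\ge e(c_1,\dots,c_\ell)\,\psi\big(p_{c^*}(j,u)/c^*\big).
\]
Sum over $u$, average over $j$, and apply Jensen's inequality. Together with~\eqref{eq:tc}, this proves the lemma.
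\end{IEEEproof}

\subsection{Adding the inequalities}
In view of~\eqref{eq:chain}, each of $\delta_1,\dots,\delta_{k-1}$ should be used exactly once.

\begin{lem}\label{lem:part}
For integers $s\ge1$ and $0\le K\le s$, the partitions of $s$ into parts of size at most $K$ can be given non-negative weights so that each size $1,\dots,K$ occurs with total weight one, counting multiplicity.
\end{lem}
\begin{IEEEproof}
We use induction on $s+K$. For $K=0$ there is nothing to prove. For $K=s$, give weight one to the partition $(s)$ and use the case $(s,K-1)$. For $s/2\le K<s$, give weight $1/2$ to $(c,s-c)$ for each $s-K\le c\le K$, and use the case $(s,s-K-1)$. For $1\le K<s/2$, start from the case $(s-K-1,K)$. Split the weight of each partition equally among its extensions by the two parts $(c,K+1-c)$, $1\le c\le K$. Every size gains the same weight, so it remains only to rescale.
\end{IEEEproof}

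\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Let $\rho=\beta/\alpha$. As $\Delta\ge0$, we may assume $\rho>1/N$. Then $\psi'(\rho)\le\lambda:=2\rho/(1+d\rho/2)$. By Lemma~\ref{lem:key} and convexity, every partition of $d$ satisfies
\begin{equation}\label{eq:lin}
\sum_g\delta_{c_g}\ \ge\ e\,\alpha\psi(\rho)-\lambda\,e\,\frac{w_{c^*}}{c^*},
\qquad\text{where } e=\frac12\sum_gc_g(d-c_g).
\end{equation}
Put $K=\min(k-1,d-k)$, so that $K<d/2$. We use two families of partitions. The first consists of $(c,d-c)$, with weight $1/2$, for each $K<c\le k-1$. The second is given by Lemma~\ref{lem:part} for $(d,K)$. Together they use each size $1,\dots,k-1$ with weight one, and no other size. In particular, the weighted sum of $e$ is $\gamma/2$.

It remains to bound the weighted sum of $e\,w_{c^*}/c^*$. In the first family, $e/c^*=d-c^*\le d/2$, and each value of $c^*$ has total weight at most one. By~\eqref{eq:ordered}, this family contributes at most $d\Delta/2$.

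The second family is empty if $K=0$. Otherwise, by~\eqref{eq:star}, it contributes at most
\[
\frac{w_K}{K}\cdot\frac12\sum_{c=1}^Kc(d-c)\le\frac d4(K+1)w_K .
\]
There are $d-K>K$ terms with $t>K$ in~\eqref{eq:ordered}, and by~\eqref{eq:star} each is at least $(K+1)w_K/K$. Thus $(K+1)w_K\le\Delta$, and the second family contributes at most $d\Delta/4$.

Adding the inequalities~\eqref{eq:lin} with these weights and using~\eqref{eq:chain}, we get
\[
\Delta\ge\frac\gamma2\,\alpha\psi(\rho)-\frac{3d\lambda}{4}\,\Delta .
\]
Multiplying by $1+d\rho/2$ gives $(1+2d\rho)\Delta\ge\frac\gamma2\beta(\rho-1/N)$, which is~\eqref{eq:lower}.
\end{IEEEproof}

\subsection{Oblivious codes}
An oblivious code cannot avoid overlaps within a single set $\Omega$, and a much shorter argument gives a larger bound.

\begin{thm}\label{thm:obl}
Every oblivious code satisfies~\eqref{eq:obl}.
\end{thm}
\begin{IEEEproof}
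Let $r(j,u)$ be the fraction of the other nodes for which node $j$ reads position $u$. Its average is $\beta/\alpha$. Apply Lemma~\ref{lem:pigeon} to $c$ singletons, with $\phi_g$ indicating that $j$ reads $u$ for the $g$th of them. Summing over $u$, averaging over $j$ and using Jensen's inequality,
\[
w_c\ge c\beta-\E\,|R_j^A(\Omega)|\ge\binom c2\alpha\,\psi(\beta/\alpha).
\]
Now use~\eqref{eq:ordered} and the identity $\sum_{t=1}^d\binom{\min(t,k)}{2}=\gamma$.
\end{IEEEproof}

\section{Explicit Codes and Their Optimality}\label{sec:codes}
Call a code a \textit{copying code} if every symbol read for the recovery of a node is identical, as a function of the data, to a symbol stored in that node. The replacement node may compute its other symbols from these.

\subsection{The construction}
In our codes, each set of $m+1$ nodes shares one symbol. A failed node fetches those of its symbols that are held by at least one helper. A symbol held by several helpers is read only once, and this is where knowledge of the helper set is used.

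\begin{thm}\label{thm:code}
Let $1\le m\le n-d$ and $\nu_c=\binom{N-c}{m}$. Over any finite field $\F$ with at least $n$ elements, there is an explicit linear copying code $\C_m$ with
\begin{equation}\label{eq:par}
\alpha=d\nu_0,\qquad\beta=\nu_0-\nu_d,\qquad B=d\sum_{c=0}^{k-1}(\nu_c-\nu_d).
\end{equation}
If $\alpha>2d\beta$, then $\C_m$ satisfies~\eqref{eq:upper}.
\end{thm}
\begin{IEEEproof}
The code consists of $d$ independent stripes, and we first describe one of them. Let $V_k\subset V_{d+1}\subseteq\F^n$ be the Reed--Solomon codes of dimensions $k$ and $d+1$ on the same $n$ evaluation points. Write $\Lambda^t$ for the $t$th exterior power of $\F^n$. The data of a stripe is an element
\[
x\in V_k\wedge V_{d+1}\wedge\Lambda^{m-1}\subseteq\Lambda^{m+1},
\]
where a product of subspaces denotes the span of the products of their elements. In the standard basis, $x$ has a coordinate $x_T$ for each set $T$ of $m+1$ nodes. Node $j$ stores the $\nu_0$ coordinates $x_T$ with $j\in T$.

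To find the dimension, take a basis of $\F^n$ whose first $k$ vectors span $V_k$ and whose first $d+1$ vectors span $V_{d+1}$. The data space is spanned by those products of $m+1$ basis vectors whose smallest index is at most $k$ and whose second smallest index is at most $d+1$. For $0\le c<k$, exactly $\nu_c-\nu_d$ of them have smallest index $c+1$. This gives $B$.

Both recovery properties follow from one fact. Suppose that $D$ is an information set of a subspace $V\subseteq\F^n$, and let $Z$ be the space of vectors vanishing on $D$. Then $\F^n=V\oplus Z$, so $\Lambda^t$ is the direct sum of $V\wedge\Lambda^{t-1}$ and the $t$th exterior power of $Z$. Hence an element of $V\wedge\Lambda^{t-1}$ is determined by its coordinates on the sets that meet $D$. Taking $V=V_k$ shows that any $k$ nodes determine $x$.

Now let node $i$ fail, and let $D$ be any set of $d$ helpers. Let $\iota_i$ denote contraction with the $i$th coordinate functional. The coordinate of $\iota_ix$ on an $m$-set $T$ is $\pm x_{T\cup\{i\}}$ if $i\notin T$, and zero otherwise. Thus $\iota_ix$ is equivalent to the contents of node $i$. Put $V=\{v\in V_{d+1}:v_i=0\}$, and note that $D$ is an information set of $V$. Every plane in $V_{d+1}$ contains a non-zero vector of $V$. Therefore $x$ is a sum of terms $v\wedge y$ with $v\in V$. Since $\iota_i(v\wedge y)=-v\wedge\iota_iy$, we have $\iota_ix\in V\wedge\Lambda^{m-1}$. It follows that node $i$ is determined by the $\nu_0-\nu_d$ symbols $x_T$ with $i\in T$ and $T\cap D\ne\emptyset$.

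Order $D$, and read each of these symbols from the first helper that holds it. Use the $d$ cyclic shifts of this order in the $d$ stripes. Each helper takes each place in the order once, and so reads $\nu_0-\nu_d$ symbols in total. This proves~\eqref{eq:par}.

It remains to prove~\eqref{eq:upper}. For $m=1$ we have $\alpha=N\beta$ and $\Delta=0$, so let $m\ge2$. Put $p=m/N$, $p'=(m-1)/(N-1)\le p$ and $\rho=\beta/\alpha$. For $0\le c\le d-2$,
\[
\nu_c-2\nu_{c+1}+\nu_{c+2}=\binom{N-c-2}{m-2}\le\binom{N-2}{m-2}=pp'\nu_0 .
\]
This bound on the second differences implies
\begin{equation}\label{eq:chord}
\Big(1-\frac cd\Big)\nu_0+\frac cd\,\nu_d-\nu_c\le\frac{c(d-c)}{2}\,pp'\nu_0\qquad(0\le c\le d).
\end{equation}
The sum of the left side over $0\le c<k$ is $\Delta/d$. Hence $\Delta\le\gamma\alpha pp'/2$.

The case $c=1$ of~\eqref{eq:chord} reads $\rho\ge p-(d-1)pp'/2$. Using $p-1/N=p'(1-1/N)$ and $1/N\le p/2$, we deduce that
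\[
\rho\ge p\,(1-dp/2),\qquad \rho-1/N\ge p'\,(1-dp/2).
\]
Moreover, $1-d\rho=\nu_d/\nu_0\le(1-p)^d\le1/(1+dp)$. When $d\rho<1/2$, this gives $dp\le2d\rho<1$. Multiplying the two displayed inequalities, we get $\rho(\rho-1/N)\ge pp'(1-2d\rho)$, and~\eqref{eq:upper} follows.
\end{IEEEproof}

By~\eqref{eq:upper} and~\eqref{eq:obl}, if $m\ge2$ and $\alpha>4.5\,d\beta$, then $\C_m$ stores more data than any oblivious code with the same $\alpha$ and $\beta$. There are smaller examples too. For $n=5$ and $k=d=2$, the code $\C_2$ has $(\alpha,\beta,B)=(12,5,14)$. In an oblivious code with these $\alpha$ and $\beta$, the six pairwise intersections of the four read sets of a node have total size at least $20-12=8$. Then $w_2\ge4/3$, and~\eqref{eq:ordered} gives $B\le15-4/3$.

\begin{cor}
Fix $k$, $d$ and $\sigma>2$. Let $L_n$ be the infimum of $\Delta/\beta$ over all codes with $n$ nodes and $\alpha\le\sigma d\beta$. Then
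\[
\frac{\gamma}{2d(\sigma+2)}\ \le\ \lim_{n\to\infty}L_n\ \le\ \frac{\gamma}{2d(\sigma-2)} .
\]
For oblivious codes, the corresponding limit is at least $\gamma/(d(\sigma+1/2))$.
\end{cor}
\begin{IEEEproof}
Deleting a node shows that the infima are non-decreasing in $n$, so the limits exist. The lower bounds follow from Theorems~\ref{thm:conv} and~\ref{thm:obl}. For $2<\sigma'<\sigma$, choose $p$ with $1-(1-p)^d=1/\sigma'$ and let $m=\lceil pN\rceil$. For $\C_m$, the ratio $\alpha/(d\beta)$ tends to $\sigma'$ as $n\to\infty$. Apply~\eqref{eq:upper} and let $\sigma'\to\sigma$.
\end{IEEEproof}

\subsection{Exact optimality among copying codes}
Let $\C_0$ be the trivial code that stores one constant symbol in each node and reads nothing. For $m=0,\dots,n-d$, the ratio $d\beta/\alpha$ of $\C_m$ increases strictly from $0$ to $1$. Let $G$ be the piecewise linear function on $[0,1]$ that interpolates the points $(d\beta/\alpha,\,B/\alpha)$ of these codes.

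\begin{thm}\label{thm:copy}
Every copying code, linear or not, satisfies
\[
B\le\alpha\cdot\max\big\{G(b):\ 0\le b\le\min(1,d\beta/\alpha)\big\}.
\]
After $\alpha$ and $\beta$ are multiplied by a suitable common integer, equality is attained by a concatenation of copies of two consecutive codes $\C_m$ and $\C_{m+1}$.
\end{thm}
\begin{IEEEproof}
The maximum is attained at a rational $b$, so achievability follows from the definition of $G$.

For the converse, let $Y_j^A$ be the set of positions of node $j$ whose symbols are also stored in some node of $A$, where $j\notin A$. Put $\mu_c=\alpha-\E H(Y_j^A)$, with $(j,A)$ uniform subject to $|A|=c$. If $|A|=d$, every symbol read to recover $j$ from $A$ occurs in $Y_j^A$. In that case $H(Y_j^A)=H(W_j)\le\min(\alpha,d\beta)$. Hence $b:=1-\mu_d/\alpha$ lies in the stated range. For any $A$ we have $H(W_j\mid W_A)\le H(W_j)-H(Y_j^A)$, so the chain rule gives
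\[
B\le\sum_{c=0}^{k-1}(\mu_c-\mu_d).
\]
Choose $0\le m\le N-d$ and $\tau\in[0,1]$ so that the sequence
\[
\mu_c^*=\alpha\left[\tau\,\frac{\binom{N-c}{m}}{\binom Nm}+(1-\tau)\,\frac{\binom{N-c}{m+1}}{\binom{N}{m+1}}\right]
\]
has $\mu_d^*=\mu_d$. Then $\mu_0^*=\mu_0=\alpha$ and $\sum_{c<k}(\mu_c^*-\mu_d^*)=\alpha G(b)$. It suffices to show that $\mu_c\le\mu_c^*$ for $0\le c\le d$.

Fix $0\le c\le d-2$, and put $M=N-c$ and $t=M-m-1\ge1$. We claim that
\begin{equation}\label{eq:rec}
M(M-1)\,\mu_{c+2}-2tM\,\mu_{c+1}+t(t+1)\,\mu_c\ \ge\ 0 .
\end{equation}
Fix $j$ and $A$ with $|A|=c$, and let $i,i'$ range over distinct nodes among the $M$ others. For a position $u\notin Y_j^A$, set $x_{u,i}=0$ if $u\notin Y_j^{\{i\}}$. Otherwise let $x_{u,i}$ be the entropy of the symbol at $u$ given $Y_j^A$ and the earlier positions of $Y_j^{\{i\}}$. Let $z=|Y_j^A|-H(Y_j^A)\ge0$. With sums over $u\notin Y_j^A$, the chain rule gives
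\begin{align*}
\alpha-H(Y_j^A)&=z+\sum\nolimits_u1,\\
\alpha-H(Y_j^{A\cup\{i\}})&=z+\sum\nolimits_u(1-x_{u,i}),\\
\alpha-H(Y_j^{A\cup\{i,i'\}})&\ge z+\sum\nolimits_u\big(1-\max(x_{u,i},x_{u,i'})\big).
\end{align*}
For $\xi\in[0,1]$, let $y=y(u,\xi)$ be the number of $i$ with $x_{u,i}\le\xi$. The averages of the last two summands over $i$ and $i'$ are $\int_0^1\frac yM\,d\xi$ and $\int_0^1\frac{y(y-1)}{M(M-1)}\,d\xi$. The left side of~\eqref{eq:rec} is therefore at least the average, over $j$ and $A$, of
\[
z\,(M-t)(M-t-1)+\sum_u\int_0^1(y-t)(y-t-1)\,d\xi .
\]
A product of two consecutive integers is non-negative, so~\eqref{eq:rec} holds.

Substitution shows that both $\binom{N-c}{m}$ and $\binom{N-c}{m+1}$ satisfy~\eqref{eq:rec} with equality, and hence so does $\mu_c^*$. Put $g_c=(\mu_c-\mu_c^*)/\binom{N-c}{m}$. Then~\eqref{eq:rec} says that $g_{c+1}$ is at most a convex combination of $g_c$ and $g_{c+2}$ with positive weights. Since $g_0=g_d=0$, this would fail at the first index where $g$ attained a positive maximum. Thus $g_c\le0$ for all $c$.
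\end{IEEEproof}

\subsection{Exact optimality among all codes when $k=d=2$}
\begin{thm}\label{thm:two}
Let $k=d=2$ and $n\ge4$. Every code satisfies
\[
B\le3\beta-\frac{N\beta-\alpha}{N(N-2)} .
\]
For $N(N-1)/(2N-3)\le\alpha/\beta\le N$, equality is attained, after scaling, by a concatenation of copies of $\C_1$ and $\C_2$.
\end{thm}
\begin{IEEEproof}
The code $\C_1$ has $\alpha=N\beta$ and $\Delta=0$. The code $\C_2$ has $\alpha=N(N-1)$, $\beta=2N-3$ and $\Delta=1$. Both meet the bound, which is linear in $(\alpha,\beta,B)$, so their concatenations meet it too.

For the converse, assume again that exactly $\beta$ positions are read. Fix a node $j$ and label the others by the integers modulo $N$. Let $U_i$ be the symbols read when $i$ is recovered from $\{j,i-1\}$, and let $R_i$ be the positions of $j$ among them. The data is determined by $U_i$ and $R_{i+1}$, since these recover node $i$ and then node $i+1$. Hence $|R_i\cap R_{i+1}|\le\Delta$.

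For any $i\ne i'$, let $Q=R_i\cap R_{i'}$. Let $P$ and $P'$ be the symbols read from $i$ and $i'$ when they recover $j$. Then $(U_i,P')$ determines $W_i$ and $W_j$, so
\[
B\le H(U_i)+H(P'\mid P,Q),\qquad\text{and likewise}\qquad B\le H(U_{i'})+H(P\mid P',Q).
\]
The two conditional entropies add up to at most $H(P,P'\mid Q)\le2\beta-H(Q)$, because $(P,P')$ determines the symbols in $Q$. Also, $H(U_i)$ and $H(U_{i'})$ are each at most $H(Q)+2\beta-|Q|$. Therefore
\[
2B\le6\beta+H(Q)-2|Q|\le6\beta-|Q|,
\]
that is, $|Q|\le2\Delta$. Using the first estimate for the $N$ adjacent pairs and the second for the rest,
\[
N\beta-\alpha\le\sum_{\{i,i'\}}|R_i\cap R_{i'}|\le N\Delta+2\Big(\binom N2-N\Big)\Delta=N(N-2)\Delta .
\]
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
The impossibility found in~\cite{Shah} reflects a loss of capacity that is proportional to the size of the code and persists until the storage reaches $(n-1)\beta$. We determined the leading constant of this loss for large $\alpha/(d\beta)$, for all $2\le k\le d$ and without assuming linearity. Attaining this constant requires reads that depend on the set of helpers.

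We have not determined the exact capacity of unrestricted codes outside the range of Theorem~\ref{thm:two}. In particular, at $\alpha=d\beta$ and $n>2d$, our general bounds on the loss agree only up to a constant factor. The codes $\C_m$ also have large nodes: for fixed $d$ and a fixed ratio $\alpha/(d\beta)>1$, the value of $\alpha$ is exponential in $n$. Whether the same loss is attainable with small nodes remains open.

\end{document}
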